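# Optimal Hybrid Preconditioners for the Single-Factorization Interior Point Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karim and Solomonik reduce the Newton systems of a convex quadratic program with $n$ variables and $m_1$ equality constraints to positive-definite systems that share one factorization. Their two preconditioners leave at most $n-m_1$ and $m_1$ non-unit eigenvalues, respectively. We give a preconditioner that leaves at most $h\le\min(m_1,n-m_1)$, where $h$ is the hybrid rank of the equality constraints relative to the diagonal blocks of the Hessian. It fits in the sparsity pattern of their second preconditioner. There are problems on which it needs three conjugate gradient iterations while both earlier preconditioners need $n/2+1$. When every variable has a bound, the count $h$ is optimal on every instance and at every interior point iteration, among all preconditioners with that pattern. It remains optimal, in the worst case over iterates, if eigenvalues need only be clustered. The optimal preconditioner can be found once, in deterministic polynomial time, by a noncommutative rank computation. We also determine the optimal count for singular Hessians.

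## 1. Introduction

We study the linear systems that an interior point method (IPM) solves for the convex quadratic program (QP)

$$
\min_{x\in\mathbb R^n}\ \tfrac12x^THx+c^Tx\quad\text{subject to}\quad Ax=b,\quad Cx\ge d. \tag{1.1}
$$

Here $H$ is symmetric positive semidefinite, $A\in\mathbb R^{m_1\times n}$ has rank $m_1\ge1$, and $C\in\mathbb R^{m_2\times n}$. We assume throughout that $\ker H\cap\ker A=\{0\}$. Equivalently, the matrix

$$
F=\begin{bmatrix}-H&A^T\\A&0\end{bmatrix}
$$

is nonsingular.

Karim and Solomonik [10] factorize $F$ once. At each IPM iteration they apply the conjugate gradient method (CG) to the symmetric positive-definite (SPD) matrix

$$
K_F=D-\begin{bmatrix}C&0\end{bmatrix}F^{-1}\begin{bmatrix}C^T\\0\end{bmatrix}, \tag{1.2}
$$

in which only the positive diagonal matrix $D$ changes. For $H\succ0$ they propose the preconditioners

$$
P_L=D,\qquad P_H=D+CH^{-1}C^T.
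$$

Their main theorems state that $P_L^{-1}K_F$ has at most $n-m_1$ non-unit eigenvalues and that $P_H^{-1}K_F$ has at most $m_1$. With the better of the two, CG terminates within $\min(m_1,n-m_1)+1$ iterations in exact arithmetic.

This guarantee is weak when $m_1$ is near $n/2$. That can happen even in a problem made of two easy parts, one almost determined by its equations and one almost free of them. It is also natural to ask whether another preconditioner of the same sparsity does better, and what should replace $P_H$ when $H$ is singular. The last question is raised in the conclusion of [10].

We address these points with one construction. To a subspace $\mathcal V\subseteq\mathbb R^n$ with basis matrix $Z$ we attach the *hybrid preconditioner*

$$
P_{\mathcal V}=D+CZ(Z^THZ)^{-1}Z^TC^T.
$$

The choices $\mathcal V=\{0\}$ and $\mathcal V=\mathbb R^n$ give $P_L$ and $P_H$. In general, the number of non-unit eigenvalues is at most

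$$
\dim(\mathcal V+\ker A)-\dim(\mathcal V\cap\ker A).
$$

If $\mathcal V$ splits along the diagonal blocks of $H$, then $P_{\mathcal V}$ is as sparse as $P_H$. The least value of this count over such subspaces is the *hybrid rank* $h$. For singular $H$ we also require $\mathcal V\cap\ker H=\{0\}$ and write $h_H$ for the minimum.

Our main result is that this family is optimal. Suppose that every variable has a bound. Then no preconditioner with this sparsity leaves fewer than $h_H$ non-unit eigenvalues, even if all its entries are chosen anew for each $D$ (Theorem 4.6). The iteration bound $h_H+1$ is optimal among such preconditioners that equal $D$ plus a fixed matrix (Corollary 4.7). Allowing a cluster in place of the eigenvalue $1$ cannot bring the worst-case count below $h$ (Theorem 4.10). Table 1 summarizes the comparison.

| Preconditioner | Hessian | Non-unit eigenvalues | Reference |
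|---|---|---|---|
| $P_L$ | $H\succ0$ | at most $n-m_1$ | [10] |
| $P_H$ | $H\succ0$ | at most $m_1$ | [10] |
| $P_{\mathcal V}$ | $H\succ0$ | at most $h\le\min(m_1,n-m_1)$ | Corollary 4.4 |
| $P_{\mathcal V}$ | $H\succeq0$ | at most $h_H\le\min(2h,n-m_1)$ | Corollary 4.4 |
| any with the same pattern | $H\succeq0$ | at least $h_H$ | Theorem 4.6 |

*Table 1. Preconditioners for $K_F$. The last row assumes that every variable has a bound. If $H\succ0$, then $h_H=h$.*

The gain depends on the instance. It can be a factor of order $n$ (Section 6). For diagonal $H\succ0$ the improvement is strict unless $A$ has two disjoint column bases, or two column bases that cover all its columns (Proposition 5.2). The exceptional cases include generic dense $A$. For them, our lower bound shows that the better of $P_L$ and $P_H$ is already optimal.

Sections 2 and 3 give background and earlier work. Section 4 contains the spectral results, and Section 5 shows how to compute $\mathcal V$.

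## 2. Background on interior point methods

Let $\lambda$ and $\nu>0$ be the multipliers of the equality and inequality constraints, and let $s>0$ be the slack vector. After the slack step is eliminated, a primal-dual Newton step solves

$$
\begin{bmatrix}-H&A^T&C^T\\A&0&0\\C&0&D\end{bmatrix}
\begin{pmatrix}\Delta x\\\Delta\lambda\\\Delta\nu\end{pmatrix}
=\begin{pmatrix}r_1\\r_2\\r_3\end{pmatrix},
\qquad D=\operatorname{diag}(s_i/\nu_i).
$$

Eliminating $\Delta x$ and $\Delta\lambda$ leaves a system for $\Delta\nu$ with matrix $K_F$. A product with $K_F$ takes one solve with $F$. We treat $D$ as an arbitrary positive diagonal matrix, so nothing below depends on the step rule of the IPM.

### 2.1. Null-space form of the reduced system

Write $\mathcal W=\ker A$. Call a subspace $\mathcal V$ *admissible* if $\mathcal V\cap\ker H=\{0\}$. In particular, $\mathcal W$ is admissible. For an admissible $\mathcal V$ with basis matrix $Z$, set

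$$
S_{\mathcal V}=Z(Z^THZ)^{-1}Z^T,\qquad S_{\{0\}}=0.
$$

The vector $S_{\mathcal V}g$ is the unique $v\in\mathcal V$ with $Hv-g\perp\mathcal V$, so $S_{\mathcal V}$ does not depend on the basis. It is positive semidefinite with range $\mathcal V$, and

$$
S_{\mathcal V}Hx=x\iff x\in\mathcal V. \tag{2.1}
$$

If $-Hx+A^T\lambda=g$ and $Ax=0$, then $-x=S_{\mathcal W}g$. Hence

$$
K_F=D+CS_{\mathcal W}C^T. \tag{2.2}
$$

### 2.2. Termination of conjugate gradients

Let $K$ and $P$ be SPD, and let $r$ be the initial residual. In exact arithmetic, the number of iterations of CG on $K$ with preconditioner $P$ equals the number of eigenspaces of $P^{-1/2}KP^{-1/2}$ that are not orthogonal to $P^{-1/2}r$ [14]. All iteration counts below refer to exact arithmetic. Eigenvalues are counted with multiplicity unless they are called distinct.

## 3. Earlier preconditioners and reductions

### 3.1. Preconditioners with many unit eigenvalues

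Constraint preconditioners for the augmented system leave at most $n-m_1$ non-unit eigenvalues [11]. For regularized normal equations, Gondzio, Pougkakiotis, and Pearson [7] drop $k_c$ columns and sparsify $k_r$ rows, which leaves at most $2k_r+k_c$. Bradley and Greif [1] construct ideal preconditioners for saddle point matrices with a singular leading block. Forsgren, Gill, and Griffin [4] build preconditioners from estimates of the active set.

Like [10], these works analyze particular constructions. Minimizing the count over a whole sparsity pattern is a minimum-rank completion problem. Closely related diagonal-plus-low-rank problems are NP-hard for general symmetric matrices [18]. Our exact solution relies on the special form (2.2).

### 3.2. Randomized and updated preconditioners

Sketching [2] and Nyström approximation [3] give preconditioners with bounded condition number. They need a dense factorization at each IPM iteration, whose order is the dimension or effective dimension of the normal equations. Inverse maintenance [13] and quasi-Newton updates [19] amortize the work when consecutive systems differ little. Our bounds are deterministic, hold for each $D$ separately, and add no dense correction to the preconditioner.

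### 3.3. Hybrid analysis

The idea of mixing range-space and null-space descriptions comes from electrical network theory. There a mixed choice of voltages and currents can give fewer equations than either nodal or loop analysis. The least number of equations was determined by Kishi and Kajitani [12] and by Ohtsuki, Ishizaki, and Watanabe [16]. Iri [8] gave a version for matrices. In our setting this is a direct method for diagonal $H$ and simple bounds.

Narayanan [15] extended hybrid rank to partitioned ground sets and to vector spaces. The quantity $h$ and its name are due to this literature. Our contributions are its realization by a preconditioner for general $H$ and $C$, the matching lower bounds, and its computation for arbitrary blocks. For the last we use the noncommutative rank algorithm of Ivanyos, Qiao, and Subrahmanyam [9]. A related reduction is used for Brascamp–Lieb inequalities in [6].

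## 4. Proposed approach: hybrid preconditioning

### 4.1. Hybrid rank

Fix a partition of the variables into blocks, with coordinate projectors $E_1,\dots,E_t$. Except in Section 4.5, we assume that $H$ is block diagonal for this partition. This holds for every $H$ if the blocks are the connected components of its graph.

A subspace $\mathcal V$ is *separable* if $E_j\mathcal V\subseteq\mathcal V$ for all $j$. For two subspaces $\mathcal V$ and $\mathcal R$, put

$$
p=\dim\mathcal R-\dim(\mathcal V\cap\mathcal R),\qquad
q=\dim\mathcal V-\dim(\mathcal V\cap\mathcal R),\qquad
\delta(\mathcal V,\mathcal R)=p+q. \tag{4.1}
$$

When $\mathcal R=\mathcal W$ we have $q=\dim A\mathcal V$. Define

$$
\begin{aligned}
h(\mathcal R)&=\min\{\delta(\mathcal V,\mathcal R):\mathcal V\text{ separable}\},\qquad h=h(\mathcal W),\\
h_H&=\min\{\delta(\mathcal V,\mathcal W):\mathcal V\text{ separable and admissible}\}.
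\end{aligned}
$$

If $H\succ0$, every subspace is admissible and $h_H=h$.

### 4.2. Preconditioners

For admissible $\mathcal V$, the hybrid preconditioner is the SPD matrix

$$
P_{\mathcal V}=D+CS_{\mathcal V}C^T. \tag{4.2}
$$

By (2.2), it is the exact reduced matrix of a QP whose equality constraints have null space $\mathcal V$.

A separable $\mathcal V$ has a basis in which each vector is supported on one block, so $S_{\mathcal V}$ is block diagonal. For $H\succ0$, the matrix $P_{\mathcal V}$ therefore lies within the sparsity pattern of $P_H$. Here patterns are structural: we regard the diagonal blocks of $H^{-1}$ as full and ignore cancellation.

### 4.3. Spectral analysis

We begin with two lemmas. The first gives the inertia of the error made in (4.2), and the second bounds the hybrid rank.

**Lemma 4.1.** *Let $\mathcal V$ and $\mathcal R$ be admissible, with $p,q$ as in (4.1). Then $S_{\mathcal R}-S_{\mathcal V}$ has exactly $p$ positive and $q$ negative eigenvalues.*

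*Proof.* The matrix $H$ defines an inner product on each of the two subspaces. Take an $H$-orthonormal basis $Y_0$ of $\mathcal V\cap\mathcal R$. Extend it to $H$-orthonormal bases $[Y_0\ Y_+]$ of $\mathcal R$ and $[Y_0\ Y_-]$ of $\mathcal V$. Then

$$
S_{\mathcal R}-S_{\mathcal V}=Y_+Y_+^T-Y_-Y_-^T,
$$

where $Y_+$ has $p$ columns and $Y_-$ has $q$. The columns of $[Y_0\ Y_+\ Y_-]$ span $\mathcal V+\mathcal R$, and their number equals its dimension. They are therefore independent, and Sylvester's law of inertia gives the claim. ∎

**Lemma 4.2.** *We have $h\le\min(m_1,n-m_1)$ and*

$$
h\le h_H\le\min\bigl(n-m_1,\ h+\dim\ker H,\ 2h\bigr).
$$

*Proof.* The subspaces $\{0\}$ and $\mathbb R^n$ are separable, with $\delta(\{0\},\mathcal W)=n-m_1$ and $\delta(\mathbb R^n,\mathcal W)=m_1$. The first is always admissible. The inequality $h\le h_H$ is immediate.

Let $\mathcal V$ attain $h$, and let $\ell=\dim(\mathcal V\cap\ker H)$. Since $A$ is injective on $\ker H$, we have $\ell\le\dim A\mathcal V\le h$. Both $\mathcal V$ and $\ker H$ are separable. We can therefore choose, block by block, a separable complement $\mathcal V'$ of $\mathcal V\cap\ker H$ in $\mathcal V$. It is admissible. Passing from $\mathcal V$ to $\mathcal V'$ does not increase $q$, and it increases $p$ by at most $\ell$. Thus $h_H\le h+\ell$. ∎

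**Theorem 4.3.** *Let $\mathcal V$ be admissible, and define $p,q$ by (4.1) with $\mathcal R=\mathcal W$. For every $C$ and every positive diagonal $D$, the matrix $P_{\mathcal V}^{-1/2}K_FP_{\mathcal V}^{-1/2}$ has*

1. *at most $p$ eigenvalues greater than $1$, and*
2. *at most $q$ eigenvalues less than $1$.*

*Both counts are exact if $C$ has full column rank.*

*Proof.* Put $T=P_{\mathcal V}^{-1/2}C$. By (2.2) and (4.2),

$$
P_{\mathcal V}^{-1/2}K_FP_{\mathcal V}^{-1/2}-I=T(S_{\mathcal W}-S_{\mathcal V})T^T.
$$

The map $X\mapsto TXT^T$ cannot increase the number of positive or of negative eigenvalues. It preserves both numbers when $T$ has full column rank. Now apply Lemma 4.1. ∎

**Corollary 4.4.** *Let $\mathcal V$ attain $h_H$. For every $C$ and $D$, the matrix $P_{\mathcal V}^{-1}K_F$ has at most $h_H$ non-unit eigenvalues, and CG terminates within $h_H+1$ iterations.*

*Proof.* By Theorem 4.3 there are at most $h_H$ non-unit eigenvalues, and hence at most $h_H+1$ distinct ones. ∎

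The bounds of [10] are the cases $\mathcal V=\{0\}$ and $\mathcal V=\mathbb R^n$ of Theorem 4.3. For singular $H$, Lemma 4.2 gives a replacement for $P_H$ with at most $m_1+\dim\ker H\le2m_1$ non-unit eigenvalues. Section 6.3 shows that the factor two can be necessary.

### 4.4. Optimality

The lower bounds of this subsection use the following assumption.

**(B)** *Every variable has a bound. That is, for each $i$, some row of $C$ equals $\pm e_i^T$.*

This covers standard-form problems and box constraints, together with any further inequalities. Reordering the rows of $C$ and changing their signs transforms $K_F$ by a signed permutation. We may thus assume that the first $n$ rows of $C$ form the identity. The leading $n\times n$ principal submatrix of $K_F$ is then $D_1+S_{\mathcal W}$, where $D_1$ is the leading part of $D$.

Call an SPD matrix $P$ *conforming* if its leading $n\times n$ principal submatrix $P_{11}$ is block diagonal. Its other entries are unrestricted. Every SPD matrix with the pattern of $P_H$ is conforming. So is $P_{\mathcal V}$ for every separable admissible $\mathcal V$.

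The key step turns an arbitrary block diagonal approximation of $S_{\mathcal W}$ into a subspace, with no loss in rank.

**Lemma 4.5.** *Let $\Delta$ be any symmetric block diagonal matrix. Then $\mathcal V=\ker(I-\Delta H)$ is separable and admissible, and*

$$
\operatorname{rank}(S_{\mathcal W}-\Delta)\ge\delta(\mathcal V,\mathcal W).
$$

*Proof.* The kernel of a block diagonal matrix is separable. If $v\in\mathcal V$ and $Hv=0$, then $v=\Delta Hv=0$, so $\mathcal V$ is admissible.

Let $Z_{\mathcal V}$ and $Z_{\mathcal W}$ be basis matrices of the two subspaces, and set

$$
M=S_{\mathcal W}-\Delta,\qquad X=HZ_{\mathcal W},\qquad Y=HZ_{\mathcal V}.
$$

Since $S_{\mathcal W}HZ_{\mathcal W}=Z_{\mathcal W}$ and $\Delta HZ_{\mathcal V}=Z_{\mathcal V}$,

$$
MX=(I-\Delta H)Z_{\mathcal W},\qquad MY=(S_{\mathcal W}H-I)Z_{\mathcal V}.
$$

The kernel of $I-\Delta H$ is $\mathcal V$. By (2.1), the kernel of $S_{\mathcal W}H-I$ is $\mathcal W$. Hence $\operatorname{rank}(MX)=p$ and $\operatorname{rank}(MY)=q$. Moreover, $Z_{\mathcal W}^THS_{\mathcal W}=Z_{\mathcal W}^T$ gives

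$$
X^TMY=Z_{\mathcal W}^TH(S_{\mathcal W}H-I)Z_{\mathcal V}=0.
$$

As $M$ is symmetric, the Frobenius rank inequality yields

$$
p+q=\operatorname{rank}(X^TM)+\operatorname{rank}(MY)\le\operatorname{rank}M+\operatorname{rank}(X^TMY)=\operatorname{rank}M.\qquad∎
$$

**Theorem 4.6.** *Assume (B). For every positive diagonal $D$, the least number of non-unit eigenvalues of $P^{-1}K_F$ over all conforming $P$ is exactly $h_H$. The minimum is attained by $P_{\mathcal V}$, with one subspace $\mathcal V$ serving for all $D$.*

*Proof.* The number of non-unit eigenvalues is $\operatorname{rank}(K_F-P)$. The leading principal submatrix of $K_F-P$ is $S_{\mathcal W}-\Delta$, where $\Delta=P_{11}-D_1$ is symmetric and block diagonal. Its rank is at least $h_H$ by Lemma 4.5. Corollary 4.4 gives attainment. ∎

Non-unit eigenvalues may coincide, so this theorem alone does not bound iterations from below. For preconditioners that equal $D$ plus a fixed matrix, as $P_L$, $P_H$, and $P_{\mathcal V}$ do, such coincidences are exceptional.

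**Corollary 4.7.** *Let $P=D+\Gamma$ with $\Gamma\succeq0$ fixed, and let $\rho=\operatorname{rank}(CS_{\mathcal W}C^T-\Gamma)$. For an open dense set of positive diagonal $D$ and almost every right-hand side, CG started at zero takes exactly $\min(\rho+1,m_2)$ iterations. If (B) holds and $P$ is conforming, this number is at least $h_H+1$.*

*Proof.* The matrix $M=K_F-P$ does not depend on $D$, and $P^{-1}M$ has exactly $\rho$ nonzero eigenvalues. By continuity, the set of $D$ for which they are all simple is open. We show that it is dense.

In any nonempty open set, choose $D$ to maximize the number of distinct eigenvalues of $P^{-1}M$. Suppose that some $\theta\ne0$ has multiplicity $\ell\ge2$. Then the symmetric matrix $N=M-\theta P$ has nullity $\ell$. Choose $i$ with $e_i\notin\operatorname{range}N$.

Replacing $D$ by $D+\varepsilon e_ie_i^T$, with $\varepsilon>0$, replaces $N$ by $N-\theta\varepsilon e_ie_i^T$. The kernel of this matrix is $\ker N\cap e_i^\perp$, which has dimension $\ell-1$. For small $\varepsilon$, exactly one copy of $\theta$ therefore moves away, while eigenvalues that were distinct stay distinct. This contradicts the choice of $D$.

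On this open dense set, $P^{-1}K_F$ has $\min(\rho+1,m_2)$ distinct eigenvalues, and Section 2.2 gives the iteration count. Under (B), Theorem 4.6 gives $\rho\ge h_H$. Also $h_H\le n-m_1<m_2$. ∎

### 4.5. Outlying eigenvalues

In practice it is enough for most eigenvalues to lie in an interval that does not depend on $D$. One may also want blocks smaller than those of $H$, as when [10] replaces $H$ by its diagonal in experiments. In this subsection the partition is arbitrary, and $H$ need not be block diagonal.

**Lemma 4.8.** *Let $K$, $\tilde K$, and $P$ be SPD, with $\alpha\tilde K\preceq K\preceq\beta\tilde K$ for some $0<\alpha\le\beta$. Then at most $\operatorname{rank}(\tilde K-P)$ eigenvalues of $P^{-1}K$ lie outside $[\alpha,\beta]$.*

*Proof.* The number of eigenvalues above $\beta$ is the number of positive eigenvalues of $K-\beta P$. Since $K-\beta P\preceq\beta(\tilde K-P)$, it is at most the number of positive eigenvalues of $\tilde K-P$. Likewise, $K-\alpha P\succeq\alpha(\tilde K-P)$ bounds the number below $\alpha$ by the number of negative eigenvalues of $\tilde K-P$. ∎

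**Lemma 4.9.** *Let $S\succeq0$ have range $\mathcal R$, and let $\kappa\ge1$. There is $\mu_0>0$ with the following property. If $0\prec D\preceq\mu_0I$, $Q$ is block diagonal and SPD, and $a>0$, then at least $h(\mathcal R)$ eigenvalues of $Q^{-1}(D+S)$ lie outside $[a,\kappa a]$.*

*Proof.* Otherwise there are counterexamples $D_k,Q_k$ with $\mu_k=\|D_k\|_2\to0$. By rescaling $Q_k$ we may take $a=1$.

Let $\Pi_k$ be the spectral projector of $Q_k$ for the eigenvalues above $\sqrt{\mu_k}$. It is block diagonal. Along a subsequence, $\Pi_k$ converges to the orthogonal projector $\Pi$ onto a separable subspace $\mathcal V$. Define $p,q$ by (4.1), and consider the quotient

$$
\phi_k(u)=\frac{u^T(D_k+S)u}{u^TQ_ku}.
$$

The matrix $(I-\Pi)S(I-\Pi)$ has rank $\dim\bigl((I-\Pi)\mathcal R\bigr)=p$. Hence, for some $c_1>0$ and all large $k$, the matrix $(I-\Pi_k)S(I-\Pi_k)$ has $p$ eigenvalues that are at least $c_1$. Their eigenvectors lie in $\ker\Pi_k$, where $u^TQ_ku\le\sqrt{\mu_k}\|u\|^2$. Thus $\phi_k\ge c_1/\sqrt{\mu_k}$ on a subspace of dimension $p$.

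The restriction of $\Pi$ to $\mathcal R^\perp=\ker S$ has rank $q$, because its adjoint is the orthogonal projection of $\mathcal V$ into $\mathcal R^\perp$. Hence there is a $q$-dimensional subspace of $\ker S$ on which $\|\Pi_ku\|^2\ge c_2\|u\|^2$, for some $c_2>0$ and all large $k$. Since $Q_k\succeq\sqrt{\mu_k}\,\Pi_k$, we have $\phi_k\le\sqrt{\mu_k}/c_2$ on this subspace.

By the Courant–Fischer theorem, for large $k$ there are at least $p$ eigenvalues above $\kappa$ and at least $q$ below $1$. As $p+q\ge h(\mathcal R)$, this is a contradiction. ∎

**Theorem 4.10.** *Fix any partition of the variables.*

1. *Let $\tilde H$ be block diagonal and SPD, and let $0<\alpha\le1\le\beta$ satisfy*
$$
\alpha\,x^THx\le x^T\tilde Hx\le\beta\,x^THx\qquad(x\in\mathcal W).
$$
*Let $\mathcal V$ attain $h$, and form $\tilde P_{\mathcal V}$ by (4.2) with $\tilde H$ in place of $H$. For every $D$, at most $h$ eigenvalues of $\tilde P_{\mathcal V}^{-1}K_F$ lie outside $[\alpha,\beta]$.*

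2. *Assume (B). For every $\kappa\ge1$ there is $\mu_0>0$ such that, whenever $D_1\preceq\mu_0I$, every conforming $P$ leaves at least $h$ eigenvalues of $P^{-1}K_F$ outside every interval $[a,\kappa a]$.*

*Proof.* Let $\tilde S_{\mathcal W}$ and $\tilde K_F$ be formed with $\tilde H$. Inverting the assumed inequalities in a basis of $\mathcal W$ gives $\alpha\tilde S_{\mathcal W}\preceq S_{\mathcal W}\preceq\beta\tilde S_{\mathcal W}$. Therefore $\alpha\tilde K_F\preceq K_F\preceq\beta\tilde K_F$. By Lemma 4.1, $\operatorname{rank}(\tilde K_F-\tilde P_{\mathcal V})\le h$, so Lemma 4.8 proves the first statement.

For the second, apply Lemma 4.9 with $S=S_{\mathcal W}$ and $Q=P_{11}$. By the Courant–Fischer theorem, the pencil $(K_F,P)$ has at least as many eigenvalues on each side of an interval as its principal subpencil $(D_1+S_{\mathcal W},P_{11})$. ∎

Suitable $\alpha$ and $\beta$ exist for every such $\tilde H$, even when $H$ is singular. Thus, under (B), $h$ is exactly the least number of outliers that conforming preconditioners can guarantee for all $D$.

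In a particular IPM run only some entries of $D$ tend to zero. Every sequence of positive diagonal matrices has a subsequence of the kind in the next theorem, and along it the optimal count is again a hybrid rank. Assumption (B) is not needed here.

**Theorem 4.11.** *Fix a partition of the inequality constraints and a subset $B$ of them. Suppose that $D^{(k)}_{ii}\to0$ for $i\in B$ and $D^{(k)}_{ii}\ge\gamma>0$ for $i\notin B$. Let $C_B$ consist of the rows of $C$ in $B$, and let $\mathcal R=C_B\mathcal W$, with the induced partition of $B$.*

1. *There are block diagonal SPD preconditioners for $K_F^{(k)}$ that leave at most $h(\mathcal R)$ eigenvalues outside a fixed compact interval in $(0,\infty)$.*
2. *For every $\kappa\ge1$ and all large $k$, every block diagonal SPD preconditioner leaves at least $h(\mathcal R)$ eigenvalues outside every interval $[a,\kappa a]$.*

*Proof.* Put $S=CS_{\mathcal W}C^T$. Its principal submatrix $S_{BB}$ has range $\mathcal R$. The second statement follows from Lemma 4.9, applied to the principal subpencil on $B$.

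For the first, write $u=(u_B,u_N)$. Since $S\succeq0$,

$$
u^TSu\le2u_B^TS_{BB}u_B+2\|S\|_2\|u_N\|^2,\qquad
u_B^TS_{BB}u_B\le2u^TSu+2\|S\|_2\|u_N\|^2.
$$

Also $\|u_N\|^2\le u^TD^{(k)}u/\gamma$, and $S_{BB}$ lies between two positive multiples of the orthogonal projector $\Pi_{\mathcal R}$. Hence $K_F^{(k)}$ lies between two fixed positive multiples of $D^{(k)}+\operatorname{diag}(\Pi_{\mathcal R},0)$.

Let $\mathcal V$ attain $h(\mathcal R)$, and take the preconditioner $D^{(k)}+\operatorname{diag}(\Pi_{\mathcal V},0)$. Lemma 4.1 with $H=I$ gives $\operatorname{rank}(\Pi_{\mathcal R}-\Pi_{\mathcal V})=h(\mathcal R)$. Lemma 4.8 completes the proof. ∎

If the rows of $A$ and $C_B$ are linearly independent, then $\mathcal R$ is the whole space and $h(\mathcal R)=0$. Outliers along a run are therefore forced only by dependence among these constraints.

## 5. Setup and performance model

The subspace $\mathcal V$ of Corollary 4.4 does not depend on $C$, on $D$, or on the vectors in (1.1). It is computed once, alongside the factorization of $F$.

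### 5.1. The optimal subspace

The *noncommutative rank* of matrices $M_1,\dots,M_t$ of order $N$ is the minimum over subspaces $\mathcal U$ of

$$
f(\mathcal U)=N-\dim\mathcal U+\dim\sum_jM_j\mathcal U
$$

(see [5]). We use the following result [9, Theorem 1.5]. For rational $M_j$, a deterministic polynomial-time algorithm returns the noncommutative rank $r$, a rational subspace $\mathcal U$ with $f(\mathcal U)=r$, and rational matrices $X_j$ of some order $\ell$ with $\operatorname{rank}\sum_jX_j\otimes M_j=r\ell$.

For any real subspace $\mathcal U'$, the last matrix maps $\mathbb R^\ell\otimes\mathcal U'$ into $\mathbb R^\ell\otimes\sum_jM_j\mathcal U'$. Hence $r\ell\le\ell f(\mathcal U')$, so the returned subspace is also optimal over $\mathbb R$.

For rectangular matrices, take $N$ to be the number of columns. Padding with zero rows or columns makes the matrices square and leaves the minimum unchanged. Deleting the padded coordinates from a minimizer gives a minimizer of the original problem.

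**Theorem 5.1.** *Let $Z$ be a basis matrix of $\mathcal W$. Then $h$ is the noncommutative rank of $AE_1Z,\dots,AE_tZ$. For rational $A$ and $H$, each of the following can be found in deterministic polynomial time:*

1. *a separable subspace attaining $h$;*
2. *a separable admissible subspace attaining $h_H$, provided each diagonal block of $H$ is positive definite or zero;*
3. *for any block diagonal $H\succeq0$, a separable admissible $\mathcal V$ with $\delta(\mathcal V,\mathcal W)\le h+\min(h,\dim\ker H)\le2h_H$.*

The second case includes every positive-definite $H$. With singleton blocks, it also includes every diagonal $H\succeq0$.

*Proof.* Identify $\mathbb R^{n-m_1}$ with $\mathcal W$ through $Z$. For $\mathcal U\subseteq\mathcal W$, let $\hat{\mathcal U}=\sum_jE_j\mathcal U$. This is the smallest separable subspace containing $\mathcal U$, and

$$
f(\mathcal U)=\dim\mathcal W-\dim\mathcal U+\dim A\hat{\mathcal U}.
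$$

Since $\mathcal U\subseteq\hat{\mathcal U}\cap\mathcal W$, we have $\delta(\hat{\mathcal U},\mathcal W)\le f(\mathcal U)$.

Conversely, let $\mathcal V$ be separable and put $\mathcal U=\mathcal V\cap\mathcal W$. Then $\hat{\mathcal U}\subseteq\mathcal V$, so $f(\mathcal U)\le\delta(\mathcal V,\mathcal W)$. Thus $h=\min f$, and any minimizer $\mathcal U$ yields an optimal subspace $\hat{\mathcal U}$. This proves the formula and the first statement. The argument does not use the full row rank of $A$.

For the second statement, let $\mathcal E$ be the coordinate subspace of the positive-definite blocks. A separable $\mathcal V$ is admissible exactly when $\mathcal V\subseteq\mathcal E$. For such $\mathcal V$,

$$
\delta(\mathcal V,\mathcal W)=\delta(\mathcal V,\mathcal W\cap\mathcal E)+\dim\mathcal W-\dim(\mathcal W\cap\mathcal E).
$$

It therefore suffices to apply the first statement to the columns of $A$ in those blocks.

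The third statement follows from the first and the construction in Lemma 4.2, which needs only Gaussian elimination. ∎

### 5.2. Coordinate subspaces

A cheaper setup considers only the subspaces $\mathbb R^J$ of vectors supported on a set $J$. They are separable for every partition, and for singleton blocks they are the only separable subspaces. Let $A_J$ and $C_J$ denote the columns in $J$. For $H\succ0$,

$$
P_{\mathbb R^J}=D+C_J(H_{JJ})^{-1}C_J^T.
$$

Since $\dim(\mathbb R^J\cap\mathcal W)=|J|-\operatorname{rank}A_J$,

$$
\delta(\mathbb R^J,\mathcal W)=n-m_1+2\operatorname{rank}A_J-|J|. \tag{5.1}
$$

The first part of the next proposition is the classical formula of hybrid analysis [8, 12].

**Proposition 5.2.**

1. *The minimum of (5.1) equals the maximum of $|B_1\setminus B_2|$ over pairs of column bases $B_1,B_2$ of $A$. It is less than $\min(m_1,n-m_1)$ unless two bases are disjoint or two bases cover all columns.*
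2. *Form a bipartite graph on the columns of $A$ and two copies of each row, with edges at the nonzeros. If its maximum matching has size $\ell$, then one matching computation finds a set $J$ with*
$$
\delta(\mathbb R^J,\mathcal W)\le\ell-m_1\le\min(m_1,n-m_1).
$$

*Proof.* The matroid union theorem [17] gives

$$
\max_{B_1,B_2}|B_1\cup B_2|=\min_J\bigl(n-|J|+2\operatorname{rank}A_J\bigr).
$$

Subtracting $m_1$ gives the formula. The number $|B_1\setminus B_2|$ equals $m_1$ only for disjoint bases, and equals $n-m_1$ only for bases that cover all columns.

Let $R(J)$ be the set of nonzero rows of $A_J$. König's theorem [17] gives $\ell=\min_J(n-|J|+2|R(J)|)$, and a maximum matching yields a minimizing $J$. Now use $\operatorname{rank}A_J\le|R(J)|$ and $\ell\le\min(n,2m_1)$. ∎

The second method reads only the sparsity pattern of $A$ and needs no additional factorization. Its bound persists under changes to the nonzero values that preserve the rank of $A$.

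### 5.3. Comparison

We use the cost notation of [10], in which $L_X$ is the triangular factor of $X$. Up to vector operations, one CG iteration costs

$$
c_{\rm it}=2c_{\rm trsv}(L_F)+2c_{\rm spmv}(C)+2c_{\rm trsv}(L_P).
$$

A Newton system solved in $n_{\rm kr}$ iterations costs $c_{\rm fact}(P)+(n_{\rm kr}+O(1))\,c_{\rm it}$. The matrix $CS_{\mathcal V}C^T$ is formed during setup.

Let $H\succ0$. Under the same elimination order, the factor of $P_{\mathcal V}$ lies within the pattern of the factor of $P_H$. Replacing $P_H$ by $P_{\mathcal V}$ therefore increases neither $c_{\rm fact}(P)$ nor $c_{\rm it}$, and it lowers the bound on $n_{\rm kr}$ from $m_1+1$ to $h+1$.

Like $P_H$, the hybrid preconditioner is refactorized when $D$ changes, so it can cost more to use than $P_L$. If $H$ is diagonal and $C=I$, all three preconditioners are diagonal.

## 6. Examples

The following examples are analytical. We have not run numerical experiments.

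### 6.1. A problem that mixes both regimes

Let $n=2N$ and

$$
A=\begin{bmatrix}e^T&a^T\\0&G\end{bmatrix},
$$

where $e\in\mathbb R^N$ is the all-ones vector, $a\in\mathbb R^N$ is arbitrary, and $G\in\mathbb R^{(N-1)\times N}$ has full row rank. Then $m_1=n-m_1=N$. For $J=\{1,\dots,N\}$, formula (5.1) gives $\delta=2$. Thus CG with $P_{\mathbb R^J}$ terminates within three iterations for every $H\succ0$, $C$, and $D$.

Under (B), Theorem 4.3 and Corollary 4.7 show that $P_L$ and $P_H$ each take exactly $n/2+1$ iterations, for an open dense set of $D$ and almost every right-hand side. With dense $G$, diagonal $H$, and $C=I$, the cost per Newton system falls from order $n^3$ to order $n^2$.

### 6.2. A problem that needs non-coordinate subspaces

Let $H\succ0$ have the $2\times2$ blocks $\{2j-1,2j\}$ for $j=1,\dots,N$. Let the equality constraints require the $N$ sums $x_{2j-1}+x_{2j}$ to be equal, so that $m_1=N-1$.

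The odd columns of $A$ contain a basis, and so do the even columns. By Proposition 5.2, no coordinate subspace has $\delta<N-1$. However,

$$
\mathcal V=\{x:x_{2j-1}+x_{2j}=0\text{ for all }j\}
$$

is separable and has codimension one in $\mathcal W$. With $P_{\mathcal V}$, CG terminates within two iterations.

### 6.3. A singular Hessian

Let $n\ge3m_1$, $H=\operatorname{diag}(I_{n-m_1},0)$, and $C=I$, with singleton blocks. Suppose that every set of $m_1$ columns of $A$ is independent, so that $F$ is nonsingular.

The admissible sets $J$ are the subsets of the first $n-m_1$ indices. For them (5.1) equals $n-m_1+2\min(|J|,m_1)-|J|$. This is concave in $|J|$, with endpoint values $n-m_1$ and $2m_1$. Hence $h_H=2m_1$. By Theorem 4.6, every diagonal preconditioner leaves at least $2m_1$ non-unit eigenvalues, and the hybrid preconditioner attains this number.

## 7. Conclusion

The counts $n-m_1$ and $m_1$ of [10] are the distances from $\ker A$ to two particular separable subspaces. Choosing the nearest admissible one replaces both by the hybrid rank, within the same sparsity pattern. When every variable has a bound, no preconditioner with that pattern leaves fewer non-unit eigenvalues.

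Three questions remain. With free variables our upper bounds still hold, but Theorem 4.6 does not apply. For Hessian blocks that are singular and nonzero, we characterize the optimum but compute it only within a factor of two. Finally, the termination bounds assume exact arithmetic, as those of [10] do, and the behavior of the method in floating point has yet to be tested.
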